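\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\dom}{\mathcal D}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spec}{\operatorname{spec}}
\title{On Optimal Spectral Gaps in the Karhunen--Lo\`eve Expansion\\ of Random Fields in Several Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The accuracy with which Karhunen--Lo\`eve eigenfunctions can be recovered from samples is governed by the gaps between the eigenvalues. Under algebraic decay, the best possible behavior is that the $\ell$-th relative gap is of order $1/\ell$ for all $\ell$. This holds for Brownian motion and is often assumed in general. For elliptic operators in two or more dimensions, however, the standard examples and the random matrix predictions miss it by a power of $\ell$. We show that it is nevertheless attained, up to logarithms, by a dense set of Whittle--Mat\'ern fields. On every planar Lipschitz domain, and on boxes of any dimension, an arbitrarily small continuous change of the local correlation length makes all relative gaps at least $c\,\ell^{-1}\log^{-C}(\ell+1)$. In particular, every planar Lipschitz domain carries a nearly constant density whose membrane eigenvalues satisfy $\mu_{\ell+1}-\mu_\ell\ge c\log^{-100}(\ell+1)$ for all $\ell$. For the resulting fields, $L^2\varepsilon^{-2}$ discretized samples suffice, up to logarithms, to recover each of the first $L$ eigenfunctions to accuracy $\varepsilon$.
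\end{abstract}

\section{Introduction}\label{sec:intro}
Uncertain coefficients in partial differential equations and priors in spatial statistics are commonly modeled by a centered Gaussian field $\kappa$ on a domain $\dom\subset\R^d$. For computations, the field is represented by its Karhunen--Lo\`eve (KL) expansion
\[
\kappa=\sum_{\ell\ge1}\sqrt{\lambda_\ell}\,\xi_\ell\,\phi_\ell ,
\]
where $(\lambda_\ell,\phi_\ell)$ are the eigenpairs of the covariance operator, in decreasing order, and the $\xi_\ell$ are independent standard normal variables. In practice the eigenpairs must be estimated from finitely many discretized samples.

Griebel, Li and Rieger \cite{GLR} analyze this procedure. They assume simple eigenvalues, and their bounds for $L$ terms involve
\begin{equation}\label{GH}
\delta_\ell:=\min\{\lambda_{\ell-1}-\lambda_\ell,\lambda_\ell-\lambda_{\ell+1}\},\quad
G(L):=\Big(\sum_{\ell\le L}\frac{\lambda_\ell^2}{\delta_\ell^2}\Big)^{1/2},\quad
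H(L):=\Big(\frac1{48}\min_{\ell\le L}\delta_\ell\Big)^2,
\end{equation}
where $\lambda_0=\infty$. If $\lambda_\ell$ is comparable to a negative power of $\ell$, then $\sum_{L/2<\ell\le L}\delta_\ell/\lambda_\ell\lesssim1$ by telescoping. With Jensen's inequality, this gives
\begin{equation}\label{best}
G(L)\gtrsim L^{3/2},\qquad H(L)\lesssim \lambda_L^2L^{-2}.
\end{equation}
Both bounds are attained under the spacing condition
\begin{equation}\label{spacing}
\delta_\ell\gtrsim\lambda_\ell/\ell\qquad\text{for all }\ell,
\end{equation}
which is a standard hypothesis in functional data analysis \cite{HH}. It holds for Brownian motion on an interval. In \cite{GLR}, the values $G(L)\sim L^{3/2}$ and $H(L)\sim L^{-6}$ of that example are carried over to $d\ge2$ by disregarding multiplicities, and the determination of $G$ and $H$ for other fields is left open. Of course, a kernel can be built from any list of eigenvalues. The question is whether the fields used in applications can come close to \eqref{spacing} when $d\ge2$.

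We consider Whittle--Mat\'ern fields with a variable correlation length, cf.\ \cite{LRL}. Let $\dom$ be a bounded Lipschitz domain, $d\ge2$, and let $w\in C(\overline\dom)$ be positive. Let $\mu_1\le\mu_2\le\dots$ be the eigenvalues of
\begin{equation}\label{membrane}
-\Delta\phi=\mu\,w\,\phi,\qquad \phi\in H^1_0(\dom),
\end{equation}
with eigenfunctions $\phi_\ell$ that are orthonormal in $L^2_w:=L^2(\dom,w\,\mathrm dx)$. For $\sigma>d/2$ and white noise $\mathcal W$ on $L^2_w$, the field
\begin{equation}\label{field}
\kappa=(1-w^{-1}\Delta)^{-\sigma/2}\,\mathcal W
\end{equation}
has local correlation length proportional to $w^{-1/2}$. Its KL eigenpairs in $L^2_w$ are $\lambda_\ell=(1+\mu_\ell)^{-\sigma}\sim\ell^{-2\sigma/d}$ and $\phi_\ell$. Equivalently, $(\lambda_\ell,\sqrt w\phi_\ell)$ are the KL eigenpairs of $\sqrt w\kappa$ in $L^2(\dom)$.

What is known about such spectra is far from \eqref{spacing}. Generic elliptic operators have simple eigenvalues \cite{Alb,Uhl}, but this gives no rate. Finitely many eigenvalues can be prescribed \cite{CdV}, but without control of the rest. For almost every rectangle, the smallest relative gap among the first $L$ eigenvalues is $L^{-2+o(1)}$ \cite{BBRR}. The scale $L^{-2}$ is also what Minami's estimate \cite{Min} guarantees for a random diagonal perturbation of an $L\times L$ matrix; see \cite{DE} for a continuum counterpart and \cite[Section 3.1]{Ams}, \cite{ZN} for deterministic perturbations. Even the level repulsion of real symmetric Gaussian matrices only leads to $L^{-3/2}$ \cite{FTW}. For $d=2$, condition \eqref{spacing} means $\inf_\ell(\mu_{\ell+1}-\mu_\ell)>0$. Whether this can happen for a planar domain with $w=1$ is a question from control theory \cite{BCKL}, and it fails for generic rough domains \cite{Bou}.

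Our main result is Theorem \ref{thm:main}. Let $\dom$ be any bounded Lipschitz domain in the plane, or a box in $\R^d$. We show that every positive continuous function is a uniform limit of continuous weights $w$ for which
\[
\delta_\ell\ \gtrsim\ \frac{\lambda_\ell}{\ell\,\log^{50d}(\ell+1)}\qquad\text{for all }\ell\ge1 .
\]
Thus both bounds in \eqref{best} are attained up to logarithms. The weight can be taken H\"older continuous at the price of an arbitrarily small power of $\ell$. To our knowledge, no gap bound with the optimal exponent was known for \eqref{membrane} on any domain in dimension $d\ge2$. Our second result, Theorem \ref{thm:rec}, is the corresponding error bound for eigenfunctions computed from discretized samples.

The proof has two parts. First, we maximize a convex functional and obtain a weight for which eigenvalues repel each other, the more strongly the more concentrated their eigenfunctions are. The underlying exchange argument is that of Bang's lemma \cite{Bang} and of the theorem on unfilled shells in Hartree--Fock theory \cite{BLLS}. Second, we construct a small background weight that localizes eigenfunctions at all high frequencies and keeps doing so under every correction which the first part can produce. The background is a sum of rough univariate functions. Such sums were used in \cite{CZ} to concentrate a subsequence of eigenfunctions. To reach all frequencies, we choose them at random and use tools from Anderson localization \cite{Fur,SVW,Weg,FS}.

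Section \ref{sec:prelim} fixes notation and defines the class of weights. Section \ref{sec:var} contains the variational argument and Section \ref{sec:loc} the localization estimate. We combine them in Section \ref{sec:main}. Section \ref{sec:disc} treats the reconstruction from samples, and Section \ref{sec:concl} lists what remains open.

\section{Notation and basic facts}\label{sec:prelim}
We fix a positive Lipschitz function $w_*$ on $\overline\dom$ and numbers $\epsilon_0\in(0,1]$ and $\beta\in[0,\frac1{50d}]$. Constants, including those hidden in $\lesssim$, $\gtrsim$ and $\sim$, may depend on $\dom,w_*,\epsilon_0,\beta,\sigma$, and from Section \ref{sec:main} on also on the chosen weight. They never depend on an eigenvalue index or a scale. We write $\|\cdot\|$ for $L^2$ norms and operator norms, and $\|\cdot\|_B$ for the norm of $L^2(B)$. Eigenfunctions and the densities $\rho$ below are extended by zero to $\R^d$. Boxes are parallel to the axes.

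We call a weight \emph{admissible} if $\min w_*\le w\le w_+:=\max w_*+2$. We will also pose \eqref{membrane} on the sets
\[
\dom_0:=\dom,\qquad \dom_m:=\{x\in\dom:\dist(x,\partial\dom)<2^{-m}\}\quad(m\ge1),
\]
which satisfy $|\dom_m|\lesssim2^{-m}$. The following facts hold uniformly in $m$ and in the admissible weight. By the min-max principle, $\mu_\ell\sim\ell^{2/d}$ on $\dom$ and $\mu_1\gtrsim1$ on $\dom_m$. By Nash's inequality, the semigroup $e^{tw^{-1}\Delta}$ maps $L^2$ to $L^\infty$ with norm $\lesssim t^{-d/4}$ \cite[Section 2.4]{Dav}. Taking $t=1/\mu$ gives $\sum_{\mu_i\le\mu}\phi_i^2\lesssim\mu^{d/2}$ pointwise. Dyadic summation and integration, respectively, yield a constant $C_1$ such that on $\dom_m$
\begin{equation}\label{weyl}
\sum_{\mu_i\le4^j}\frac{\phi_i^2}{\mu_i}\le b_j:=C_1j\,2^{j(d-2)},\qquad
\#\{i:\mu_i\le4^j\}\le n_{m,j}:=C_1|\dom_m|\,2^{jd}\qquad(j\ge1).
\end{equation}
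If $\Pi$ is the spectral projection for an interval containing $[\mu-\omega,\mu+\omega]$, the spectral theorem gives
\begin{equation}\label{quasi}
\|f-\Pi f\|\lesssim\omega^{-1}\|(\Delta+\mu w)f\|_{\dom_m}\qquad\text{for }f\in H^1_0(\dom_m)\text{ with }\Delta f\in L^2(\dom_m).
\end{equation}
We also use Caccioppoli's inequality $\|\zeta\nabla u\|\lesssim\sqrt\mu\,\|\zeta u\|+\|u\nabla\zeta\|$ for an eigenpair $(\mu,u)$ and Lipschitz $\zeta$.

Next we define our weights. Put
\[
J_j:=j\,2^{\beta j},\qquad J(\mu):=\mu^{\beta/2}\log(2+\mu),
\]
so that $J_j\sim J(\mu)$ whenever $4^j\sim\mu$. Let $\theta(x)=\sin^2(\pi x)$ on $[0,1]$ and $\theta=0$ elsewhere. With independent variables $y_{i,j,k}$, uniformly distributed on $[0,1]$, let
\begin{equation}\label{defa}
a(x):=\sum_{i=1}^da_i(x_i),\qquad a_i(x_i):=\frac{\epsilon_0}{2d}\sum_{j\ge1}J_j^{-2}\sum_{k\in\Z}y_{i,j,k}\,\theta(2^jx_i-k).
\end{equation}
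Let $\mathcal S_j$ be convolution with the normalized indicator function of $[-2^{-j},2^{-j}]^d$, and set
\begin{equation}\label{defK}
\K:=\frac{\epsilon_0}2\sum_{j\ge1}J_j^{-35d}\mathcal S_j^2,\qquad
\|f\|_\K^2:=(\K f,f)=\frac{\epsilon_0}2\sum_{j\ge1}J_j^{-35d}\|\mathcal S_jf\|^2 .
\end{equation}
On $L^2(\dom)$, the operator $\K$ is a norm convergent sum of Hilbert--Schmidt operators and hence compact. All our weights have the form
\begin{equation}\label{defw}
w_\rho:=w_*+a+\K\rho,\qquad \rho:\dom\to[0,1]\text{ measurable}.
\end{equation}

\begin{lemma}\label{lem:osc}
Every $w_\rho$ is admissible, belongs to $C^\beta(\overline\dom)$ and satisfies $0\le w_\rho-w_*\le2\epsilon_0$. On sets of diameter $\lesssim J_j^{12}2^{-j}$, the oscillation of $w_*+\K\rho$ is $\lesssim J_j^{-17d}$, uniformly in $\rho$.
\end{lemma}
\begin{proof}
The functions $\sum_ky_{i,j,k}\theta(2^j\cdot-k)$ and $\mathcal S_j^2\rho$ take values in $[0,1]$ and have Lipschitz constants $\lesssim2^j$. This gives the first statement. For the second, we split the series for $\K\rho$ at the index $j/2$. The function $w_*$ and the terms with index $i\le j/2$ contribute $\lesssim J_j^{12}2^{-j/2}\lesssim J_j^{-17d}$, since $(17d+12)\beta<1/2$. For $i>j/2$ we have $J_i^2\gtrsim J_j$, so these terms contribute $\lesssim J_j^{-17d}\sum_iJ_i^{-d}\lesssim J_j^{-17d}$.
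\end{proof}

\section{Opening spectral gaps by a variational principle}\label{sec:var}
In this section, the realization of $a$ is arbitrary. We choose a single $\rho$ that acts on all eigenvalues of all the sets $\dom_m$.

\begin{proposition}\label{prop:var}
There is a measurable $\rho:\dom\to[0,1]$ such that $w=w_\rho$ has the following property. Let $m\ge0$, and let $(\mu_i,\phi_i)$ be the eigenpairs on $\dom_m$. Let $p<q$ with $\mu_q\le2\mu_p$. Suppose that $\operatorname{span}\{\phi_p,\dots,\phi_q\}$ contains a function $v\ne0$ with $\int_Bwv^2\ge\frac12\int wv^2$ for a measurable set $B\subset\dom$. Then
\begin{equation}\label{vargap}
\frac{\mu_q-\mu_p}{\mu_p}\ \gtrsim\ \frac{1}{(m+1)^2\,J(\mu_p)^{35d+3}\,\mu_p^{\,d}\,|\dom_m|\,|B|}.
\end{equation}
\end{proposition}
\begin{proof}
Consider triples $\alpha=(m,j,n)$ of integers with $m\ge0$, $j\ge1$ and $1\le n\le n_{m,j}$. Let $\mathcal C_\alpha$ be the weak closure in $L^2(\dom)$ of
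\[
\{0\}\cup\Big\{\sum_{i=1}^nv_i^2\ :\ v_i\in H_0^1(\dom_m),\ (\nabla v_i,\nabla v_k)=\delta_{ik},\ \sum_{i=1}^nv_i^2\le b_j\Big\}.
\]
This set is weakly compact, and its elements take values in $[0,b_j]$. With $c_\alpha:=\big(4(m+1)^2j^2b_jn_{m,j}\big)^{-1}$ we have $\sum_\alpha c_\alpha b_j\le1$. Hence
\[
\mathcal C:=\Big\{\sum_\alpha c_\alpha\rho_\alpha:\ \rho_\alpha\in\mathcal C_\alpha\Big\}
\]
consists of functions with values in $[0,1]$. It is weakly compact as a continuous image of $\prod_\alpha\mathcal C_\alpha$. Since $\K$ is compact, the functional
\[
F(\rho):=\int_\dom(w_*+a)\rho+\frac12\|\rho\|_\K^2
\]
attains its maximum on $\mathcal C$. Let $\rho=\sum c_\alpha\rho_\alpha$ be a maximizer, and let $w=w_\rho$.

Replacing one $\rho_\alpha$ by $\rho'\in\mathcal C_\alpha$ changes $F$ by
\[
c_\alpha\int w\,(\rho'-\rho_\alpha)+\frac{c_\alpha^2}2\|\rho'-\rho_\alpha\|_\K^2\le0 .
\]
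Ky Fan's maximum principle for the form $\int wv^2$ on $H^1_0(\dom_m)$ gives $\int w\rho_\alpha\le\sum_{i\le n}\mu_i^{-1}$, as this inequality passes to weak limits. Therefore
\begin{equation}\label{exchange}
\frac{c_\alpha}2\|\rho'-\rho_\alpha\|_\K^2\le\sum_{i\le n}\frac1{\mu_i}-\int w\rho'\qquad\text{for all }\rho'\in\mathcal C_\alpha .
\end{equation}

Now let $m,p,q$ be as in the statement. Let $j\ge1$ be minimal with $\mu_q\le4^j$, and let $\alpha=(m,j,p)$, which is allowed by \eqref{weyl}. We equip $U:=\operatorname{span}\{\phi_p,\dots,\phi_q\}$ with the inner product $(\nabla\cdot,\nabla\cdot)$. Every unit vector $u\in U$ satisfies $u^2\le\sum_{i=p}^q\phi_i^2/\mu_i$ pointwise. Hence $\rho':=\sum_{i<p}\phi_i^2/\mu_i+u^2$ lies in $\mathcal C_\alpha$ by \eqref{weyl}. For this $\rho'$, the right-hand side of \eqref{exchange} is at most $g:=\mu_p^{-1}-\mu_q^{-1}$. By the triangle inequality,
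\begin{equation}\label{twovec}
\|u^2-\tilde u^2\|_\K^2\le8g/c_\alpha\qquad\text{for all unit vectors }u,\tilde u\in U.
\end{equation}
Normalize $v$, take a unit vector $\tilde v\in U$ orthogonal to it, and put $f:=(v+\mathrm i\tilde v)^2$. Applying \eqref{twovec} to $v,\tilde v$ and to $(v\pm\tilde v)/\sqrt2$ bounds the real and the imaginary part of $f$. Thus $\|f\|_\K^2\le16g/c_\alpha$.

On the other hand, $|f|=v^2+\tilde v^2$, so $\|f\|_{L^1(B)}\gtrsim\mu_p^{-1}$. Moreover,
\[
\|f-\mathcal S_kf\|_{L^1(\R^d)}\lesssim2^{-k}\|\nabla f\|_{L^1(\R^d)}\lesssim2^{-k}\mu_p^{-1/2}.
\]
For $k=j+k_0$ with a sufficiently large constant $k_0$, we get $\|\mathcal S_kf\|_{L^1(B)}\gtrsim\mu_p^{-1}$. By the Cauchy--Schwarz inequality and \eqref{defK}, $\|f\|_\K^2\gtrsim J_j^{-35d}\mu_p^{-2}|B|^{-1}$. Altogether,
\[
\mu_q-\mu_p\ge\mu_p^2\,g\gtrsim c_\alpha J_j^{-35d}|B|^{-1}.
\]
Since $c_\alpha^{-1}\sim(m+1)^2j^3|\dom_m|\,\mu_p^{d-1}$ and $j\le J_j$, this is \eqref{vargap}.
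\end{proof}

The choice $m=0$, $B=\dom$ shows that all eigenvalues on $\dom$ are simple, with relative gaps of at least about $\ell^{-2}$. To reach $\ell^{-1}$, we need sets $B$ of volume about $\ell^{-1}$.

\section{Localization of the eigenfunctions}\label{sec:loc}
\subsection{One-dimensional estimates}
For a solution of $\psi''=p\psi$ with $|p|\le2$, we write $\Psi=(\psi,\psi')^T$. The transfer matrix $T\in SL_2(\R)$ of an interval maps $\Psi$ at the left end to $\Psi$ at the right end. Gronwall's lemma and the bound $\|\psi'\|_{I'}\lesssim\|\psi\|_{I'}+\|\psi''\|_{I'}$ show that
\begin{equation}\label{ode}
|\Psi(x)|\sim\|\psi\|_{I'}\qquad\text{for intervals $I'$ with }|I'|=\tfrac12\text{ and }\dist(x,I')\le3 .
\end{equation}
The first two lemmas concern the differential expression
\begin{equation}\label{oned}
A=-\partial_x^2-q-\eta\sum_{k\in\Z}y_k\,\theta(\cdot-k),\qquad |q|\le c_0,\quad0<\eta\le c_0 .
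\end{equation}
Here $q$ is a deterministic measurable function, the $y_k$ are independent and uniform on $[0,1]$, and $c_0\le1/2$ is an absolute constant fixed in the next proof. We start with a quantitative form of Furstenberg's theorem \cite{Fur}, proved along the lines of \cite{SVW}. What matters for us is the uniformity in $q$.

\begin{lemma}\label{lem:growth}
The transfer matrix of $A\psi=0$ over $[0,3n]$ satisfies $\E\|T\|^{-1}\le e^{-c\eta^2n}$ with an absolute constant $c>0$.
\end{lemma}
\begin{proof}
First let $n=1$, and regard $T$ as a function of $s_k=\eta y_k$, $k=0,1,2$. Let $\psi_1,\psi_2$ be the solutions with initial data $(1,0)$ and $(0,1)$. Variation of constants gives
\[
T^{-1}\partial_{s_k}T=\int_0^3\theta(x-k)\begin{pmatrix}\psi_1\psi_2&\psi_2^2\\-\psi_1^2&-\psi_1\psi_2\end{pmatrix}\mathrm dx .
\]
For $q=0$ and $s=0$ we have $\psi_1=1$ and $\psi_2=x$, and these three matrices are linearly independent by a Vandermonde determinant. Both $T$ and its derivatives depend continuously on $(q,s)\in L^\infty\times\R^3$. Fix a left-invariant Riemannian metric on $SL_2(\R)$. By the inverse function theorem, for small $c_0$ the map $s\mapsto T$ is bi-Lipschitz on $[0,c_0]^3$, uniformly in $q$. Consequently, the law of $T$ dominates a fixed multiple of the normalized Haar measure on some ball $B(T_0,\varrho)$ with $\varrho\sim\eta$.

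Let $U_gf:=f\circ g^{-1}$, which defines a unitary representation on $L^2(\R^2)$. For a unit vector $f$, put $\bar f:=\E U_Tf$ and $D^2:=1-\|\bar f\|^2=\E\|U_Tf-\bar f\|^2$. If $g'$ is within $\varrho/2$ of the identity and $g\in B(T_0,\varrho/2)$, then $gg'\in B(T_0,\varrho)$ and
\[
\|U_{g'}f-f\|\le\|U_{gg'}f-\bar f\|+\|U_gf-\bar f\| .
\]
Averaging over $g$ with the bi-invariant Haar measure gives $\|U_{g'}f-f\|\lesssim D$. The shear $g_1=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and its transpose $g_2$ are products of $O(1/\eta)$ such elements $g'$. Hence $\max_i\|U_{g_i}f-f\|\lesssim D/\eta$.

This maximum is bounded below, uniformly in $f$. Otherwise the images of the measures $|f|^2\,\mathrm dx$ on the projective line would accumulate at a probability measure invariant under $g_1$ and $g_2$. But a shear preserves only the Dirac mass at its fixed line, and the two lines differ. Thus $D\gtrsim\eta$, that is, $\|\E U_T\|\le e^{-c\eta^2}$.

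For general $n$, independence gives $\|\E U_T\|\le e^{-c\eta^2n}$. Finally, $f(x)=\pi^{-1/2}e^{-|x|^2/2}$ satisfies $(U_Tf,f)=2/(\|T\|+\|T\|^{-1})\ge\|T\|^{-1}$.
\end{proof}

The next lemma is a simple version of Wegner's estimate \cite{Weg}.

\begin{lemma}\label{lem:wegner}
Let $A$ be \eqref{oned} with Dirichlet conditions on an interval $I$ with $|I|\ge3$. For $0<r\le1$, we have $\prob\{\dist(0,\spec A)<r\}\lesssim|I|^2r/\eta$.
\end{lemma}
\begin{proof}
The eigenvalues $e_p$ of $A$ are simple, and they are smooth and nonincreasing in each $y_k$. Only $O(|I|)$ indices $p$ can have $e_p\le1$. If $|e_p|<r$, the normalized eigenfunction $\psi$ satisfies, by \eqref{ode},
\[
\sum_k|\partial_{y_k}e_p|=\eta\sum_k\int_I\theta(x-k)\psi^2\,\mathrm dx\gtrsim\eta .
\]
Thus $\prob\{|e_p|<r\}\lesssim\eta^{-1}\sum_k\E\big[|\partial_{y_k}e_p|\,1_{\{|e_p|<r\}}\big]$. The sum has $O(|I|)$ nonzero terms. Integrating first over $y_k$ shows that each is at most $2r$.
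\end{proof}

A large transfer matrix decouples the two sides of an interval.

\begin{lemma}\label{lem:decouple}
Let $A=-\partial_x^2+p$, $|p|\le1$, have Dirichlet conditions on $I$, and let $\|A^{-1}\|\le1/r$. Let $I_0\subset\overline I$ be an interval of length $N\ge1$ with transfer matrix $T$, and let $I_-$ and $I_+$ be the parts of $I$ to its left and right. Then
\[
\|1_{I_+}A^{-1}1_{I_-}\|=\|1_{I_-}A^{-1}1_{I_+}\|\lesssim r^{-2}\,(N/\|T\|)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $\psi=A^{-1}f$, where $\|f\|=1$ and $f$ is supported in $I_-$. Let $m_0$ and $m_1$ be the minimum and the maximum of $|\Psi|$ on $\overline{I_0}$. By \eqref{ode}, $m_1\lesssim1/r$. If $m_0=0$, then $\psi$ vanishes on $I_+$. Otherwise, let $\Phi$ be the solution vector with $\det(\Psi,\Phi)=1$ that is orthogonal to $\Psi$ at the left end of $I_0$. Then $\Phi=\alpha\Psi+\Psi^\perp/|\Psi|^2$ with $\alpha=\Phi\cdot\Psi/|\Psi|^2$. With the coefficient matrix $C=\left(\begin{smallmatrix}0&1\\p&0\end{smallmatrix}\right)$, we compute
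\[
|\alpha'|=\big|(C+C^T)\Psi^\perp\cdot\Psi\big|/|\Psi|^4\le2/m_0^2 .
\]
Applying $T$ to the orthogonal initial values of $\Psi$ and $\Phi$ now gives $\|T\|\le4Nm_1^2/m_0^2$. Hence $m_0\lesssim r^{-1}(N/\|T\|)^{1/2}$.

Let $\zeta$ rise smoothly from $0$ to $1$ on a unit subinterval of $\overline{I_0}$ that contains a minimum point of $|\Psi|$. Then $\|A(\zeta\psi)\|=\|\zeta''\psi+2\zeta'\psi'\|\lesssim m_0$. Therefore $\|\psi\|_{I_+}\le\|\zeta\psi\|\lesssim m_0/r$.
\end{proof}

\subsection{Localization in several dimensions}
We now show that eigenfunctions can be cut off, almost without error, within the distance
\[
R(\mu):=J(\mu)^{12}\mu^{-1/2}
\]
of a given point. The statement is uniform in $\rho$, so it can be combined with Proposition \ref{prop:var}.

\begin{proposition}\label{prop:loc}
For almost every realization of $a$ there is $\mu_*$ such that the following holds for all weights $w=w_\rho$. Let $(\mu,u)$ be an eigenpair of \eqref{membrane} with $\mu\ge\mu_*$. Let $x_0\in\dom$, and assume that $\dom$ is a box or that $\dist(x_0,\partial\dom)\ge R(\mu)$. Then there is a smooth function $\chi$, supported in $B(x_0,R(\mu))$ and equal to $1$ on $B(x_0,\mu^{-1/2})$, with
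\[
\|(\Delta+\mu w)(\chi u)\|_\dom\le\mu^{-5d}\|u\| .
\]
\end{proposition}
\begin{proof}
Let $\tau_0:=c_0/(2w_++2)\le c_0/6$. We fix a large $j$ and treat all eigenvalues with $\tau:=4^{-j}\mu\in[\tau_0/4,\tau_0]$. We dilate space by $2^j$ and keep the names of the domain and the functions. The equation becomes $-\Delta u=\tau wu$, and the bumps of level $j$ in \eqref{defa} become $\theta(\cdot-k)$. Put
\[
J:=J_j,\qquad N:=3\lceil J^7\rceil,\qquad P:=\lceil J^2\rceil,\qquad r:=J^{-16d}.
\]

\emph{Step 1: local operators.}
For $n\in\Z^d$, let $Q_n:=N(n+[0,1)^d)$ and $Q_n^*:=N(n+(-2,3)^d)$. We call $n$ \emph{regular} if $Q_n$ meets $\dom$ and, unless $\dom$ is a box, $Q_n^*\subset\dom$. Then $Q_n^*\cap\dom=I_1\times\dots\times I_d$ with $3\le|I_i|\le5N$. We call $N(n_i+[-1,0])$ and $N(n_i+[1,2])$ the \emph{buffers} in direction $i$.

Let $\Gamma$ be a $J^{-17d}$-net of $[\tau_0/4,\tau_0]\times[0,\tau_0w_+]$ with $O(J^{34d})$ points. For $(t,E)\in\Gamma$ and regular $n$, let $A_i:=-\partial_i^2-ta_i$ on $I_i$ and $A:=\sum_iA_i$ on $Q_n^*\cap\dom$, with Dirichlet conditions. Expanding in the eigenfunctions of the other directions, we see that $A-E$ is a direct sum of operators $A_i-z$ with
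\[
z\in Z_i:=\Big\{E-\sum_{k\ne i}e_k:\ e_k\in\spec A_k\Big\}.
\]
The set $Z_i$ is independent of $a_i$ and lies in $(-\infty,c_0/2]$. Its part $Z_i'$ in $[-c_0/2,c_0/2]$ has $O(N^{d-1})$ elements, and $A_i-z\ge c_0/4$ for $z\in Z_i\setminus Z_i'$. Condition on all variables except the $y_{i,j,k}$, $k\in\Z$. Then, for $z\in Z_i'$, the operator $A_i-z$ has the form \eqref{oned} with $\eta\sim J^{-2}$. We call $n$ \emph{resonant} if it is regular and $\dist(E,\spec A)<r$.

\emph{Step 2: two almost sure properties.}
We claim that almost surely, for all large $j$ and all $(t,E)\in\Gamma$:
\begin{enumerate}
\item[(i)] For all regular $n$, all $i$ and all $z\in Z_i'$, the transfer matrices of $A_i-z$ over both buffers have norm at least $e^{J^2}$.
\item[(ii)] For every cell $Q_{n^0}$ that meets $\dom$, at least one of the shells
\[
\Sigma_\nu:=\{n:(4\nu-1)P\le|n-n^0|_\infty\le(4\nu+1)P\},\qquad1\le\nu\le P,
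\]
contains no resonant index.
\end{enumerate}
By Lemma \ref{lem:growth}, Markov's inequality and $\eta^2N\sim J^3$, property (i) fails with probability $\lesssim2^{jd}J^{34d}N^{d-1}e^{J^2-cJ^3}$.

For (ii), fix $(t,E)$ and $n^0$. For $\nu\ge0$, let $\mathcal F_\nu$ be generated by all variables of levels other than $j$ and by those $y_{i,j,k}$ for which
\[
[k,k+1]\subset N\big(n^0_i+[-(4\nu+1)P-2,\,(4\nu+1)P+3]\big).
\]
The event that $\Sigma_\nu$ contains a resonant index belongs to $\mathcal F_\nu$. Each regular $n\in\Sigma_\nu$ has a direction $i$ with $|n_i-n_i^0|\ge(4\nu-1)P$. Since $2P\ge5$, the variables $y_{i,j,k}$ that act on $I_i$ are independent of the $\sigma$-algebra generated by $\mathcal F_{\nu-1}$ and $Z_i$. Resonance of $n$ means that $\dist(z,\spec A_i)<r$ for some $z\in Z_i'$. By Lemma \ref{lem:wegner}, its conditional probability given $\mathcal F_{\nu-1}$ is $\lesssim N^{d+1}rJ^2$. A shell has $O(J^{4d})$ indices, so it contains a resonant one with conditional probability $O(J^{9-5d})$. This is at most $1/2$ for large $j$. Hence all $P$ shells do so with probability at most $2^{-P}$, and (ii) fails with probability $\lesssim2^{jd}J^{34d}2^{-P}$.

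Since $J\ge j$, both failure probabilities are summable in $j$. The Borel--Cantelli lemma proves the claim. Note that (i) and (ii) do not involve $\rho$.

\emph{Step 3: decay on nonresonant cells.}
Now let $\rho,\mu,u,x_0$ be given, and let $x_0\in Q_{n^0}$. All cubes $Q_n^*$ with $|n-n^0|_\infty\le(4P+1)P$ lie within distance $O(J^{11})$ of $x_0$. For large $j$, they are therefore contained in the dilation of the ball $B(x_0,R(\mu))$. In particular, each such $n$ is regular or has $Q_n\cap\dom=\emptyset$. By Lemma \ref{lem:osc}, there is $(t,E)\in\Gamma$ such that, on the part of $\dom$ in this ball,
\[
\tau w=ta+E+V,\qquad|V|\lesssim J^{-17d}.
\]
Let $\Sigma_\nu$ be a shell from (ii), and let $n\in\Sigma_\nu$ be regular. Let $\zeta=\prod_i\zeta_i(x_i)$ be a smooth cutoff with bounded derivatives, where $\zeta_i$ equals $1$ on $N(n_i+[-1,2])$ and vanishes at distance at least $1$ from this interval. Then $\zeta u\in H^1_0(Q_n^*\cap\dom)$ and
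\[
(A-E)(\zeta u)=\zeta Vu-\sum_if_i,\qquad f_i:=2\,\partial_i\zeta\,\partial_iu+u\,\partial_i^2\zeta .
\]
Caccioppoli's inequality gives $\|f_i\|\lesssim\|u\|_{Q_n^*}$.

In the variable $x_i$, the buffers separate the support of $f_i$ from $Q_n$. To bound $1_{Q_n}(A-E)^{-1}f_i$, it suffices by Step 1 to bound $(A_i-z)^{-1}$ across a buffer, uniformly in $z\in Z_i$. For $z\in Z_i'$, Lemma \ref{lem:decouple} and (i) give the bound $O(r^{-2}N^{1/2}e^{-J^2/2})$. For the other $z$ we have $A_i-z\ge c_0/4$. Testing $(A_i-z)\psi=f$ with $e^{2c\dist(\cdot,\operatorname{supp}f)}\psi$, where $c^2=c_0/8$, then gives the bound $O(e^{-cN})$. Since also $\|(A-E)^{-1}\|\le1/r$, we obtain
\[
\|u\|_{Q_n}\lesssim\big(J^{-d}+r^{-2}N^{1/2}e^{-J^2/2}+e^{-cN}\big)\|u\|_{Q_n^*}.
\]
For large $j$, this implies
\begin{equation}\label{subharm}
\|u\|_{Q_n}\le\frac12\max_{|n'-n|_\infty\le2}\|u\|_{Q_{n'}}\qquad\text{for all }n\in\Sigma_\nu ,
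\end{equation}
the case $Q_n\cap\dom=\emptyset$ being trivial.

\emph{Step 4: the cutoff.}
Iterating \eqref{subharm} gives $\|u\|_{Q_n}\le2^{-P/2}\|u\|$ whenever $\big||n-n^0|_\infty-4\nu P\big|\le1$. Let $\chi$ be smooth with bounded derivatives, equal to $1$ on the cells with $|n-n^0|_\infty<4\nu P$ and to $0$ on those with $|n-n^0|_\infty>4\nu P$. By Caccioppoli's inequality,
\[
\|(\Delta+\tau w)(\chi u)\|_\dom=\|2\nabla\chi\cdot\nabla u+u\Delta\chi\|\lesssim P^d2^{-P/2}\|u\| .
\]
Undoing the dilation costs a factor $4^j$. Since $P\ge j^2$, the assertion follows for large $j$.
\end{proof}

\section{Gap estimates for the covariance operator}\label{sec:main}
We can now prove the main result. Near the boundary of a general domain we have no localization. However, a thin boundary layer carries so few eigenvalues that Proposition \ref{prop:var} separates them without it.

\begin{theorem}\label{thm:main}
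Let $\dom\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain. Put $\gamma=1$ if $d=2$ or if $\dom$ is a box, and $\gamma=2-2/d$ otherwise. Let $0\le\beta\le\frac1{50d}$. Then every positive function in $C(\overline\dom)$ is a uniform limit of positive weights $w\in C^\beta(\overline\dom)$ for each of which there is $c>0$ such that the eigenvalues of \eqref{membrane} satisfy
\begin{equation}\label{maingap}
\frac{\mu_{\ell+1}-\mu_\ell}{\mu_\ell}\ \ge\ \frac{c}{\ell^{\,\gamma+50\beta}\,\log^{50d}(\ell+1)}\qquad\text{for all }\ell\ge1 .
\end{equation}
\end{theorem}
\begin{proof}
Lipschitz functions are dense and $\epsilon_0$ is arbitrary. By Lemma \ref{lem:osc}, it therefore suffices to find one weight of the form \eqref{defw} with \eqref{maingap}. We fix $a$ as in Proposition \ref{prop:loc} and then $\rho$ as in Proposition \ref{prop:var}. All eigenvalues are simple, so we may assume that $\ell$ is large. We may also assume that $\mu_{\ell+1}\le\frac32\mu_\ell$. Put
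\[
\mu:=\mu_\ell,\quad J:=J(\mu),\quad R:=\max\{R(\mu_\ell),R(\mu_{\ell+1})\},\quad\omega:=\mu^{-d},\quad W:=[\mu_\ell-\omega,\mu_{\ell+1}+\omega].
\]
Let $X=\dom$ if $\dom$ is a box, and let $X=\{x\in\dom:\dist(x,\partial\dom)\ge R\}$ otherwise. Cover $X$ by $O(\mu^{d/2})$ balls of radius $\mu_{\ell+1}^{-1/2}$ with centers in $X$.

\emph{Case 1: some $u\in\{\phi_\ell,\phi_{\ell+1}\}$ has norm at least $\mu^{-3d}$ on one of these balls.} For a box this is always the case. Let $x_0$ be the center of the ball, and let $f=\chi u$ with $\chi$ from Proposition \ref{prop:loc}. Let $\Pi$ be the spectral projection for $W$. We have $\|f\|\ge\mu^{-3d}$, while $\|f-\Pi f\|\lesssim\mu^{-4d}$ by \eqref{quasi}. Hence $v=\Pi f$ has at least half of its weighted mass in $B=B(x_0,R)\cap\dom$. The interval $W$ contains at least two eigenvalues. Proposition \ref{prop:var} with $m=0$, applied to the first and the last of them, yields
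\begin{equation}\label{case1}
|W|/\mu\gtrsim J^{-35d-3}\mu^{-d}R^{-d}\sim J^{-47d-3}\mu^{-d/2}.
\end{equation}

\emph{Case 2: there is no such ball.} Then $\|\phi_i\|_X\lesssim\mu^{d/4-3d}$ for $i=\ell,\ell+1$. Choose $m$ with $4R<2^{-m}\le8R$. Choose a smooth $\chi:\dom\to[0,1]$ that equals $1$ within distance $2R$ of $\partial\dom$, vanishes at distance at least $3R$, and satisfies $|\nabla^k\chi|\lesssim R^{-k}$ for $k=1,2$. Then $\chi\phi_i\in H^1_0(\dom_m)$ and $\|\chi\phi_i-\phi_i\|=o(1)$. By Caccioppoli's inequality,
\[
\|(\Delta+\mu_iw)(\chi\phi_i)\|_{\dom_m}\lesssim\mu\,\|\phi_i\|_X=o(\omega).
\]
By \eqref{quasi}, the orthonormal functions $\phi_\ell$ and $\phi_{\ell+1}$ are thus within $o(1)$ of the spectral subspace for $W$ of the problem on $\dom_m$. So this problem has at least two eigenvalues in $W$. Proposition \ref{prop:var} with $B=\dom_m$, together with $m\lesssim J$ and $|\dom_m|\lesssim R$, yields
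\begin{equation}\label{case2}
|W|/\mu\gtrsim J^{-35d-5}\mu^{-d}R^{-2}\sim J^{-35d-29}\mu^{1-d}.
\end{equation}

Since $\mu\sim\ell^{2/d}$ and $d\ge2$, in either case \eqref{case1} or \eqref{case2} gives $|W|/\mu\gtrsim J^{-50d}\ell^{-\gamma}$. We have $J^{50d}\lesssim\mu^{1/2}\log^{50d}\mu$ and $\ell^{\gamma}\lesssim\mu^{d-1}$, so $\omega=o(|W|)$. Hence $\mu_{\ell+1}-\mu_\ell\ge|W|/2$ for large $\ell$. Finally, $J^{50d}\sim\ell^{50\beta}\log^{50d}(\ell+1)$.
\end{proof}

Since $\mu_{\ell+1}\sim\mu_\ell$, the relative gaps of the sequences $\mu_\ell$ and $\lambda_\ell=(1+\mu_\ell)^{-\sigma}$ are comparable. Together with \eqref{best}, we obtain the following.

\begin{corollary}\label{cor:GH}
Let $\dom$ be a bounded planar Lipschitz domain or a box, and let $w$ be a weight from Theorem \ref{thm:main} with $\beta=0$. For every $\sigma>d/2$, the field \eqref{field} satisfies $\delta_\ell\gtrsim\lambda_\ell\,\ell^{-1}\log^{-50d}(\ell+1)$ for all $\ell$. For $L\ge2$,
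\[
L^{3/2}\lesssim G(L)\lesssim L^{3/2}\log^{50d}L,\qquad
\lambda_L^2L^{-2}\log^{-100d}L\lesssim H(L)\lesssim\lambda_L^2L^{-2}.
\]
\end{corollary}

For Whittle's planar field, where $d=\sigma=2$, these are up to logarithms the values $L^{3/2}$ and $L^{-6}$ of univariate Brownian motion.

\section{Discussion}\label{sec:disc}
We now return to the reconstruction from discrete data, in the setting of Corollary \ref{cor:GH}. Norms and inner products in this section are those of $L^2_w$. Let $\kappa^{(h)}$ be a centered approximation that is jointly Gaussian with $\kappa$, for instance a finite element projection, and let $e_h^2:=\E\|\kappa-\kappa^{(h)}\|^2$. From $M$ independent copies we form
\[
\mathcal R^{(h;M)}:=\frac1M\sum_{m=1}^M\kappa^{(h)}_m\otimes\kappa^{(h)}_m .
\]
Let $\phi_\ell^{(h;M)}$ be its orthonormal eigenfunctions, ordered by decreasing eigenvalue, with signs such that $(\phi_\ell^{(h;M)},\phi_\ell)\ge0$.

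\begin{theorem}\label{thm:rec}
For all $\ell,M\ge1$,
\[
\E\|\phi_\ell^{(h;M)}-\phi_\ell\|\lesssim\ell\,\log^{50d+1}(\ell+1)\,\big(M^{-1/2}+e_h\lambda_\ell^{-1/2}\big).
\]
\end{theorem}
\begin{proof}
Let $\mathcal R$ be the covariance operator of $\kappa$. Define $\mathcal T\phi_k:=|\lambda_k-\lambda_\ell|^{-1/2}\phi_k$ for $k\ne\ell$ and $\mathcal T\phi_\ell:=\delta_\ell^{-1/2}\phi_\ell$, and put $Z:=\|\mathcal T(\mathcal R^{(h;M)}-\mathcal R)\mathcal T\|$. By \cite[Theorem 1 and Remark 2]{Wahl}, the $\ell$-th eigenprojections differ by at most $16Z$ in Hilbert--Schmidt norm if $Z\le1/4$. Hence $\|\phi_\ell^{(h;M)}-\phi_\ell\|\le16Z$, and this bound is trivial for $Z>1/4$. Let
\[
r_\ell:=\E\|\mathcal T\kappa\|^2=\frac{\lambda_\ell}{\delta_\ell}+\sum_{k\ne\ell}\frac{\lambda_k}{|\lambda_k-\lambda_\ell|}.
\]
The terms with $\lambda_k\notin[\lambda_\ell/2,2\lambda_\ell]$ sum to $O(\ell)$. For the others $k\sim\ell$, and Corollary \ref{cor:GH} gives $|\lambda_k-\lambda_\ell|\gtrsim|k-\ell|\,\lambda_\ell\,\ell^{-1}\log^{-50d}(\ell+1)$. Thus $r_\ell\lesssim\ell\log^{50d+1}(\ell+1)$.

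We may assume that $b:=e_h\lambda_\ell^{-1/2}\le1$. Put $X=\mathcal T\kappa$ and $Y=\mathcal T\kappa^{(h)}$. Since $\|\mathcal T\|^2=1/\delta_\ell\le r_\ell/\lambda_\ell$, we have $\E\|X-Y\|^2\le r_\ell b^2$ and $\E\|Y\|^2\le4r_\ell$. Therefore
\[
\|\E[Y\otimes Y]-\E[X\otimes X]\|\le3r_\ell b .
\]
The empirical covariance of $Y$ has mean squared Hilbert--Schmidt error at most $\E\|Y\|^4/M\le48r_\ell^2/M$. Thus $\E Z\lesssim r_\ell(b+M^{-1/2})$.
\end{proof}

For a prescribed accuracy, the parameters can be chosen as follows.

\begin{corollary}
Let $L\ge2$ and $\varepsilon>0$. If
\[
M\ge L^2\varepsilon^{-2}\log^{100d+2}L\qquad\text{and}\qquad e_h\le\varepsilon\,L^{-1-\sigma/d}\log^{-50d-1}L,
\]
then $\max_{\ell\le L}\E\|\phi_\ell^{(h;M)}-\phi_\ell\|\lesssim\varepsilon$.
\end{corollary}

No spectrum with $\lambda_\ell\sim\ell^{-2\sigma/d}$ allows a smaller power of $L$ in the sample size. Indeed, some $\ell\le L$ has $(\lambda_\ell-\lambda_{\ell+1})/\lambda_\ell\lesssim1/L$. Rotating $\phi_\ell$ and $\phi_{\ell+1}$ by an angle $t$ gives a Gaussian field with the same eigenvalues and with Kullback--Leibler divergence
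\[
\frac{\sin^2t}{2}\,\frac{(\lambda_\ell-\lambda_{\ell+1})^2}{\lambda_\ell\lambda_{\ell+1}}\lesssim\frac{t^2}{L^2}
\]
per sample. Take $t$ to be a large multiple of a small $\varepsilon$. By Le Cam's two-point argument, an estimator with accuracy $\varepsilon$ for both fields needs $M\gtrsim L^2\varepsilon^{-2}$, even without discretization.

\section{Concluding remarks}\label{sec:concl}
We have shown that the spacing condition \eqref{spacing} holds up to logarithms for a dense set of Whittle--Mat\'ern fields on planar domains and on boxes. Hence, as far as the gap quantities \eqref{GH} are concerned, the most favorable powers of $L$ in the analysis of \cite{GLR} do occur in every dimension.

The theorem is an existence result. It gives no efficient algorithm for the weight and makes no claim about typical or smooth weights. We have not optimized the exponent $50d$, and we do not know whether the logarithm can be removed. In particular, the uniform gap problem for $w=1$ is not settled here. Finally, on general domains in dimension $d\ge3$ we only obtain the exponent $2-2/d$. This loss comes entirely from the boundary layer.

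\end{document}
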